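# Gaussian panel data models with arbitrarily misspecified random groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inference in a short dynamic panel requires a prior on the individual effects, and a wrong prior can make the posterior of the common parameters inconsistent. We show that a small enlargement of the model removes this danger. The effects receive a free scale and a linear term in the covariates and initial conditions, and the between-unit error variance is untied from the within-unit variance. Suppose that the errors are i.i.d. Gaussian, $T$ is fixed, the true effects are arbitrary constants with bounded mean square, and an identification condition holds. Then, for *every* prior on the standardized effects, the posterior of the common parameters contracts at the rate $N^{-1/2}$, uniformly over priors. If the prior makes the standardized effects bounded and conditionally i.i.d., credible intervals asymptotically have at least nominal coverage and are no longer than those of Gaussian correlated random effects. This covers mixtures with a wrong number of groups. Both results come from a finite-sample inequality for the integrated likelihood. With group-specific variances, $T\ge3$ and heterogeneity independent of the covariates, we prove an efficient Bernstein–von Mises theorem for full-support mixture priors, uniformly over all mixing distributions on a compact set. Without the enlargement, a standard mixture posterior that is consistent for the number of groups has asymptotic worst-case coverage zero.

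## 1 Introduction

A panel with few periods says little about any one unit. Estimating one effect per unit makes the autoregressive coefficient inconsistent (Neyman and Scott, 1948; Nickell, 1981). Integrating the effects out against a prior avoids this, but makes inference depend on a model for something that is never observed.

Florens and Simoni (2025) take a mixture of finite mixtures (MFM) as that model. They study contraction of the posterior when the population consists of finitely many groups, drawn independently of the covariates. From simulations they also conclude that inference on the common parameters stays accurate when the groups are not recovered. This is the property that applied work needs, because groups may overlap, may depend on the covariates, or may not exist. It raises a general question: for which priors on the effects can the posterior of the common parameters be trusted at fixed $T$?

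In the usual formulation the answer is discouraging. A one-group prior gives pooled least squares, which is inconsistent, and we show below that learning the number of groups does not deliver uniformly valid intervals. The answer changes after one modification. The usual model forces the errors to have the same variance in the direction of the unit mean as in the directions orthogonal to it. We untie the two variances. We also give the effects a free scale and a linear term in the covariates and initial conditions. The prior on the remaining *standardized effects* is left to the researcher.

We obtain four results. The first three assume i.i.d. Gaussian errors and treat the true effects as arbitrary constants.

First, we prove a finite-sample comparison (Theorem 4.1). Under any prior, the integrated likelihood ratio is the Gaussian random effects likelihood ratio times a factor whose conditional mean is at most $|\cos\varphi|^{-5}$. Here $\varphi$ is an angle that vanishes at the true parameter. The bound involves neither the prior nor $N$.

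Second, under moment and identification conditions, every prior gives a root-$N$ posterior (Theorem 5.1). The prior may change with $N$, may link the units in any way, and may put no mass near the true effects.

Third, if the prior makes the standardized effects bounded and independent given a hyperparameter of moderate complexity, the posterior is asymptotically normal (Theorem 5.2). Its variance is at least the sampling variance of its centre, and at most the posterior variance under Gaussian random effects. To first order, a wrong prior can neither invalidate a credible interval nor lengthen it.

Fourth, we turn to the sampling scheme of Florens and Simoni, with group-specific variances. For $T\ge3$, the untied MFM posterior satisfies an efficient Bernstein–von Mises theorem uniformly over all mixing distributions on a compact set (Theorem 5.3). No separation, minimal weight or bound on the number of groups is needed. For the tied posterior, uniform coverage fails (Proposition 5.1).

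The mechanism is as follows. Evaluating the residuals at a wrong autoregressive coefficient adds independent within-unit noise to the unit means. The untied model has already averaged over the amount of noise in the unit means, so extra noise can hardly raise their marginal density on average. Analytically, that density is nearly superharmonic, whatever the prior.

Section 2 presents the model and Section 3 the prior. Section 4 gives the comparison inequality, Section 5 the asymptotic results, and Section 6 concludes. All proofs are in the Appendix.

### 1.1 Related literature

The closest results concern particular priors. Gaussian correlated random effects (Chamberlain, 1980) are consistent at fixed $T$ under arbitrary effects, because their likelihood depends only on second moments; see Kruiniger (2013) and Alvarez and Arellano (2022). Chamberlain and Moreira (2009) and Moreira (2009) use rotation invariance across units, which amounts to a uniform prior on the direction of the vector of effects. We use the same rotations, but the prior on that direction is arbitrary. Lancaster (2002), Dhaene and Jochmans (2016) and Zhang (2026) study specific adjusted likelihoods with unbiased scores. Arellano and Bonhomme (2009) and Yan et al. (2026) characterize or construct priors that reduce bias as $T$ grows.

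Flexible distributions of the effects are used by Hirano (2002), Liu (2023), Florens and Simoni (2025) and Song, Lee and Ng (2026). The consistency results in this literature assume correct specification. Inference in Bonhomme and Manresa (2015) uses separated groups and growing $T$. Park, Sickles and Simar (2007) construct efficient kernel-based estimators for random effects with an unknown density. Franssen, Nguyen and van der Vaart (2024) prove Bernstein–von Mises theorems at a fixed mixing distribution in correctly specified frailty and errors-in-variables mixtures. Our proof of Theorem 5.3 shares with theirs a change of variables along a least favourable submodel. Under misspecification, posterior and sampling variances generally differ, in either direction (Kleijn and van der Vaart, 2012; Müller, 2013). We know of no earlier fixed-$T$ consistency or coverage result for dynamic panels that holds for general misspecified priors.

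Several ideas are borrowed. Added location or scale parameters restore consistency of pseudo-likelihoods in Newey and Steigerwald (1997) and Gouriéroux, Monfort and Zakoïan (2019). Conditional scores stay unbiased under a wrong mixing distribution (Lindsay, 1985). Chesher (1984) links neglected heterogeneity to the information equality. Superharmonic marginal densities and the heat equation are central in Stein (1981) and George, Liang and Xu (2006). The first step of Lemma A.2 is related to the excess degrees of freedom of Tibshirani and Rosset (2019). Proposition 5.1 is an instance of the post-selection phenomenon of Leeb and Pötscher (2005).

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\Delta$ for the Laplacian and $e_1$ for the first coordinate vector. The symbol $\Pi$ denotes both a distribution and its density. Positive constants $c,C$ may change from line to line and do not depend on $N$ or on the prior of the standardized effects.

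## 2 The model

For $i=1,\dots,N$ and $t=1,\dots,T$, with $T\ge2$, let

$$
y_{it}=\gamma^\star y_{i,t-1}+\beta^{\star\prime}z_{it}+\alpha_i+u_{it},\qquad u_{it}\ \text{i.i.d. }\mathcal N(0,\sigma_\star^2). \tag{2.1}
$$

Until Section 5.3, the $\alpha_i$, $y_{i0}$ and $z_{it}\in\mathbb R^p$ are constants. If they are random and independent of the errors, we condition on them, so they may depend on each other in any way. The parameter of interest is $\theta=(\gamma,\beta')'$.

Let $X$ be an $N\times k$ matrix of rank $k$, with rows $X_i'$. Its column space contains the constant, the vector of initial conditions, and every covariate at every date. Let $P$ be the projection on this space, $M=I-P$ and $n=N-k$. Throughout, $n\ge\max(k,T,5)$.

### 2.1 The likelihood

Put $d=T-1$. Let $\iota$ be the $T$-vector of ones, $\bar\iota=\iota/\sqrt T$, and let $(\bar\iota,Q)$ be an orthogonal matrix. Let $Y(\theta)$ be the $N\times T$ matrix of residuals $y_{it}-\gamma y_{i,t-1}-\beta'z_{it}$. Its between and within parts are

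$$
B(\theta)=Y(\theta)\bar\iota,\qquad W(\theta)=Y(\theta)Q .
$$

The map from the outcomes to $(B(\theta),W(\theta))$ has unit Jacobian, so a density for this pair is a likelihood. We omit the argument at $\theta^\star$. Thus $B=\sqrt T\alpha+\sigma_\star\xi$ with $\xi\sim\mathcal N(0,I_N)$, and $W$ is independent of $B$ with i.i.d. $\mathcal N(0,\sigma_\star^2)$ entries.

Let $L_{ts}=(\gamma^\star)^{t-s-1}$ for $s<t$ and $L_{ts}=0$ otherwise. Put $\delta=\gamma^\star-\gamma$. Solving (2.1) recursively gives

$$
Y(\theta)=Y(I+\delta L)'+XA_\theta, \tag{2.2}
$$

where $A_\theta$ is nonrandom and linear in $\theta-\theta^\star$. With $\lambda=\bar\iota'L\bar\iota$, $\lambda_\delta=1+\lambda\delta$ and $v=Q'L'\bar\iota$, it follows that

$$
MB(\theta)=\lambda_\delta MB+\delta MWv . \tag{2.3}
$$

### 2.2 Identification

Let $D_0=(\mathbb Ey_{i,t-1})_{i,t}$ and let $D_1,\dots,D_p$ be the $N\times T$ matrices of covariates. Define $S_{jl}=N^{-1}\operatorname{tr}(Q'D_j'PD_lQ)$ for $0\le j,l\le p$. The block $S_{\beta\beta}$ with $j,l\ge1$ is the within variation of the covariates.

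**Assumption 2.1.** The integers $T,p,k$ and a compact convex set $\Theta$ are fixed.

(i) $\Theta$ contains the ball of radius $c$ about $\theta^\star$. Also $c\le\sigma_\star\le C$ and $N^{-1}\sum_i(\alpha_i^2+y_{i0}^2+\sum_t|z_{it}|^2)\le C$.

(ii) Either (a) $S\succeq cI$, or (b) $T\ge3$, $|\gamma^\star-1|\ge c$ and $S_{\beta\beta}\succeq cI$.

Put $\Omega=\sigma_\star^2I+N^{-1}|M\alpha|^2\iota\iota'$ and $\Omega_\delta=(I+\delta L)\Omega(I+\delta L)'$. The population criterion of Gaussian random effects is

$$
\mathcal K(\theta)=\tfrac12\log(\bar\iota'\Omega_\delta\bar\iota)+\tfrac d2\log\big\{\operatorname{tr}(Q'\Omega_\delta Q)+(\theta-\theta^\star)'S(\theta-\theta^\star)\big\}. \tag{2.4}
$$

The following is a uniform version of its familiar identification property.

**Proposition 2.1.** Under Assumption 2.1, $\mathcal K(\theta)-\mathcal K(\theta^\star)\ge c|\theta-\theta^\star|^2$ on $\Theta$. In particular, $J:=\nabla^2\mathcal K(\theta^\star)\succeq cI$.

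## 3 Prior distribution

The researcher uses the *untied model*

$$
B(\theta)=X\pi+\tau\big(\rho a+\sqrt{1-\rho^2}\,\varepsilon\big),\qquad W(\theta)=\sigma\tilde\varepsilon, \tag{3.1}
$$

where $\varepsilon$ and $\tilde\varepsilon$ have independent standard normal entries. The effects are represented by $(X\pi+\tau\rho a)/\sqrt T$. The between error variance is $\omega^2=\tau^2(1-\rho^2)$. The usual *tied* model imposes $\omega=\sigma$.

The parameters are a priori independent. The density of $\theta$ is fixed, continuous and positive on $\Theta$, and zero outside. The prior of $(\pi,\tau,\sigma)$ is $d\pi\,(d\tau/\tau)(d\sigma/\sigma)$. The parameter $\rho$ is uniform on $[-\bar\rho,\bar\rho]$, for a fixed $\bar\rho\in(0,1)$. Finally,

$$
a\sim\nu,\qquad \nu\ \text{any probability measure on }\{a\in\mathbb R^N:|a|^2\le N\}.
$$

We call $a$ the standardized effects. Their prior $\nu$ may depend on $N$, the covariates and the initial conditions. Examples are an MFM with atoms in $[-1,1]$, a two-group mixture, a spatial partition model, and a point mass at a conjectured classification. The choice $a\equiv0$, indexed by $0$ below, gives Gaussian correlated random effects with an unrestricted ratio of between to within variance.

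## 4 Posterior distribution and a comparison inequality

Let $m(x)$ be the density of $B(\theta)$ in (3.1) at $x$, integrated over $(a,\rho,\pi,\tau)$. It depends only on $Mx$, is even, and is homogeneous of degree $-n$. Hence $m(x)=|Mx|^{-n}h(Mx/|Mx|)$ for a positive even function $h$ on a sphere. Integrating out $\sigma$ gives $\Pi_\nu(\theta|y)\propto\Pi(\theta)\mathcal L_\nu(\theta)$, where

$$
\mathcal L_\nu(\theta)=\mathcal L_0(\theta)\,h(U_\theta),\qquad
\mathcal L_0(\theta)=|MB(\theta)|^{-n}|W(\theta)|^{-Nd},\qquad
U_\theta=\frac{MB(\theta)}{|MB(\theta)|}.
$$

The prior $\nu$ therefore enters only through $R(\theta)=h(U_\theta)/h(U_{\theta^\star})$. Let $\varphi(\theta)$ be the angle between $U_\theta$ and $U_{\theta^\star}$. Let $\mathcal G$ be the $\sigma$-field generated by $(B,X'W,B'W,W'W)$. By (2.2), the functions $\mathcal L_0$ and $\varphi$ are $\mathcal G$-measurable.

**Theorem 4.1.** In model (2.1), for every $\nu$ and all true parameter values:

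(i) $\Delta m(x)\le 6n\,m(x)/|Mx|^2$ whenever $Mx\ne0$.

(ii) For every $\theta$,
$$
\mathbb E[R(\theta)\mid\mathcal G]\le|\cos\varphi(\theta)|^{-5}.
$$

(iii) For a constant $C$ depending only on $\bar\rho$, we have $\mathbb E[R(\theta)|\mathcal G]\le CN^5$ and $\mathbb E[\log R(\theta)|\mathcal G]\ge-CN\sin^2\varphi(\theta)$.

The function $h$ can vary over the sphere by a factor exponential in $N$, which is the order of variation of $\mathcal L_0$. Nevertheless, on average it cannot favour a wrong $\theta$ by more than a polynomial factor. At distance $N^{-1/2}$ from the truth, the bound is $1+O_P(1/N)$.

## 5 Theoretical validation

Let $N\to\infty$. In Sections 5.1 and 5.2, the true parameters, the design and $\nu$ may all change with $N$, subject to the stated assumptions. The conclusions are therefore uniform.

### 5.1 Posterior contraction for every prior

**Theorem 5.1.** In model (2.1), under Assumption 2.1 and for every sequence of priors $\nu$,

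$$
\int|\theta-\theta^\star|^2\,\Pi_\nu(d\theta|y)=O_P(1/N).
$$

Moreover, for every $\epsilon>0$, the posterior densities at the true value satisfy

$$
\limsup_N\ \mathbb P\big\{\Pi_\nu(\theta^\star|y)\le\epsilon\,\Pi_0(\theta^\star|y)\big\}\le\epsilon .
$$

No prior mass, entropy or exchangeability condition is imposed.

### 5.2 Credible intervals under a misspecified prior

**Assumption 5.1.** Under $\nu$, the $a_i$ are independent given a random vector $\mathbf G=(G_1,\dots,G_N)$ of distributions on $[-1,1]$, with $a_i\sim G_i$. For every $\epsilon>0$, the range of $\mathbf G$ is covered by $e^{o(N)}$ balls of radius $\epsilon$ in the average Wasserstein distance $N^{-1}\sum_i\mathcal W_1(G_i,G_i')$.

The covering condition is automatic if $G_1=\dots=G_N$. So the assumption holds for every conditionally i.i.d. prior on $[-1,1]$, including MFMs, Dirichlet processes and mixtures with any fixed number of groups. It also allows a separate distribution in each of $o(N)$ observed strata. It does not refer to the true effects.

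Put $g=\nabla\log m(B)$, $r=|MB|$, and

$$
\kappa=\frac{\sigma_\star^2|v|^2}{N}\Big|g+\frac{nMB}{r^2}\Big|^2,\qquad
\chi=\frac{\sigma_\star^2|v|^2}{N}\Big(\frac{6n}{r^2}-\frac{\Delta m(B)}{m(B)}\Big).
$$

Both are nonnegative, the second by Theorem 4.1(i). Define $V=J+\kappa e_1e_1'$ and $H=V+\chi e_1e_1'$, so that $J\preceq V\preceq H$.

**Theorem 5.2.** In model (2.1), under Assumptions 2.1 and 5.1, $H=O_P(1)$ and there are random vectors $\hat\theta$ such that

$$
\big\|\Pi_\nu(\cdot|y)-\mathcal N(\hat\theta,H^{-1}/N)\big\|_{TV}\xrightarrow{P}0,\qquad
\sqrt N\,V^{-1/2}H(\hat\theta-\theta^\star)\rightsquigarrow\mathcal N(0,I).
$$

The second limit also holds conditionally on $B$, in probability. The equal-tailed credible interval for any fixed nonzero linear combination of $\theta$ has the following properties.

(i) The lower limit of its coverage is at least the nominal level.

(ii) Its length is at most $1+o_P(1)$ times that of the interval based on $\Pi_0$.

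(iii) Its coverage tends to the nominal level if the posterior density of $\rho$ given $\theta=\theta^\star$ is $o_P(N)$ at $\pm\bar\rho$.

The gain $\kappa$ measures how far the score of $m$ is from the linear score of the Gaussian model. Overcoverage is possible only when the posterior of $\rho$ piles up at an endpoint.

### 5.3 Random groups with group-specific variances

Now let $u_{it}=\sigma_i\varepsilon_{it}$, with standard normal $\varepsilon_{it}$ independent of each other and of everything else. In (3.1), multiply the $i$-th rows of $\varepsilon$ and $\tilde\varepsilon$ by $s_i$. Let $(a_i,s_i)$ be i.i.d. from a random distribution $G$ on $[-1,1]\times[\underline\sigma/\bar\sigma,1]$, where $0<\underline\sigma\le\bar\sigma$. The other priors are unchanged.

**Assumption 5.2.** (i) $T\ge3$, and $\theta^\star$ lies in a fixed compact subset of $\operatorname{int}\Theta\cap\{\gamma\ne1\}$.

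(ii) The $X_i$ are i.i.d. from a fixed law with finite fourth moments. The constant, $y_{i0}$ and the $T\times p$ covariate matrix $z_i$ are fixed linear functions of $X_i$. The matrices $\mathbb EX_iX_i'$ and $\mathbb Ez_i'QQ'z_i$ are nonsingular.

(iii) The $(\alpha_i,\sigma_i)$ are independent of the $X_i$ and i.i.d. from a distribution $G^\star$ on $[-\bar\alpha,\bar\alpha]\times[\underline\sigma,\bar\sigma]$, where $\sqrt T\bar\alpha/\bar\sigma\le\bar\rho/\sqrt{1-\bar\rho^2}$.

(iv) The prior of $G$ gives mass at least $e^{-o(N)}$ to each fixed nonempty weakly open set.

Condition (iv) holds for an MFM whose atoms and weights have fixed full-support priors given the number of groups $K$, provided $\Pi(K=j)\ge e^{-o(N)}$ for each $j$. This allows the polynomial penalties on $K$ used by Florens and Simoni.

**Theorem 5.3.** Under Assumption 5.2, let $\hat\theta$ be the vector of posterior medians. Uniformly in $\theta^\star$ and $G^\star$,

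$$
\big\|\Pi(\theta\in\cdot\,|y)-\mathcal N(\hat\theta,\mathcal I^{-1}/N)\big\|_{TV}\xrightarrow{P}0,\qquad
\sqrt N\,\mathcal I^{1/2}(\hat\theta-\theta^\star)\rightsquigarrow\mathcal N(0,I).
$$

Here $\mathcal I=\mathcal I(\theta^\star,G^\star)$ is the variance of the score (A.9) at the true distribution. It is nonsingular, and it is the Fisher information of a smooth submodel of the untied model indexed by $\theta$. Hence no regular estimator in the untied model has a smaller asymptotic variance.

Suppose that $\underline\sigma=\bar\sigma=\sigma_\star$. The variance calculation in Appendix A.5 then gives

$$
\mathcal I=\operatorname{plim}J+\sigma_\star^2|v|^2\{I_B-1/\operatorname{Var}B_i\}\,e_1e_1',
$$

where $I_B$ is the Fisher information for location of $B_i$. The term in braces is positive unless $B_i$ is normal. So the interval for $\gamma$ is asymptotically strictly shorter than the Gaussian one whenever there is more than one group.

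### 5.4 The tied model

**Proposition 5.1.** Let $p=0$ and $y_{i0}=0$, and fit the tied mixture model of Florens and Simoni. Assume that, given $K=1$, the prior of $(\gamma,\alpha,\sigma)$ has a fixed density that is continuous and positive near $(0,0,1)$. Assume that $\Pi(K=1|y)\to1$ in probability when the $y_{it}$ are i.i.d. $\mathcal N(0,1)$.

Generate the data with $\gamma^\star=0$, $\sigma_i=1$ and two equally likely groups $\alpha_i=\pm bN^{-1/4}$. Then the coverage of the equal-tailed interval for $\gamma$ of level $2\Phi(\mathsf z)-1$ tends to

$$
\Phi(\mathsf z-b^2\sqrt{T-1})-\Phi(-\mathsf z-b^2\sqrt{T-1}).
$$

Since $b$ is arbitrary, the infimum of the coverage over two-group populations tends to zero.

The consistency hypothesis is the one-group case of the first theorem of Florens and Simoni. For $T\ge3$, Theorem 5.3 gives the untied posterior exact limiting coverage along the same sequences.

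## 6 Conclusions

In the homoskedastic Gaussian dynamic panel, the untied model makes root-$N$ inference on the common parameters independent of whether the prior on the effects is right. For the usual mixture priors, credible intervals remain valid, and a good prior can shorten them.

The proofs use Gaussian errors throughout. Robustness to arbitrary priors is proved for a common error variance, and coverage additionally needs Assumption 5.1. With heterogeneous variances we have treated only the correctly specified case. We make no claim about recovering the number of groups, which these results do not require.

## A Proofs

In A.1–A.5 the working parameter $\sigma$ has been integrated out, and we write $\sigma$ for $\sigma_\star$. We put $t=\sqrt N(\theta-\theta^\star)$, so that $\delta=-t_1/\sqrt N$.

### A.1 Proof of Proposition 2.1

Let $\mathcal E=\operatorname{span}(I,\iota\iota')$, $w_\delta=\operatorname{tr}(Q'\Omega_\delta Q)$, and

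$$
\bar\Omega_\delta=(\bar\iota'\Omega_\delta\bar\iota)\,\bar\iota\bar\iota'+(w_\delta/d)QQ'\in\mathcal E .
$$

We have $\operatorname{tr}(\bar\Omega_\delta^{-1}\Omega_\delta)=T$ and $\det\Omega_\delta=\det\Omega$. Therefore

$$
\mathcal K(\theta)-\mathcal K(\theta^\star)=\mathrm{KL}\big(\mathcal N(0,\Omega_\delta)\,\|\,\mathcal N(0,\bar\Omega_\delta)\big)+\tfrac d2\log\{1+(\theta-\theta^\star)'S(\theta-\theta^\star)/w_\delta\}.
$$

The covariance matrices stay in a compact set of positive definite matrices, and $S$ is bounded. So this is at least $c\operatorname{dist}(\Omega_\delta,\mathcal E)^2+c(\theta-\theta^\star)'S(\theta-\theta^\star)$. This settles case (a).

In case (b), the quadratic form is nonnegative and at least $c|\beta-\beta^\star|^2-C\delta^2$. It suffices to show that $\operatorname{dist}(\Omega_\delta,\mathcal E)\ge c|\delta|$. By compactness, it is enough that $L\Omega+\Omega L'+\delta L\Omega L'$ never belongs to $\mathcal E$.

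For $\delta\ne0$, membership would give $\Omega_\delta\in\mathcal E$. The leading principal minors of $\Omega_\delta$ and $\Omega$ agree. The first three determine a positive definite element of $\mathcal E$: after normalizing the variance, a correlation $x$ gives minors $1-x^2$ and $1-3x^2+2x^3$. Hence $\Omega_\delta=\Omega$, contradicting $(\Omega_\delta)_{21}=\Omega_{21}+\delta\Omega_{11}$.

For $\delta=0$, the first two diagonal entries are $0$ and $2\Omega_{12}$. Membership forces $\Omega=\sigma^2I$. The $(2,1)$ and $(3,1)$ entries are then $\sigma^2$ and $\gamma^\star\sigma^2$, which differ. ∎

### A.2 Proof of Theorem 4.1

Fix $x$ with $r=|Mx|>0$ and put $u=Mx/r$. Let $\langle\cdot\rangle$ denote posterior expectation given $B(\theta)=x$ in (3.1), and put $\ell=r/\tau$.

**Lemma A.1.** Conditionally on $(a,\rho)$, and hence also unconditionally, for $j\ge1$ and $0\le s<1/4$,

$$
\langle\ell^{2j}\rangle\le2^jn(n+2)\cdots(n+2j-2),\qquad
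\langle e^{s\ell^2}\rangle\le(1-4s)^{-n/2},\qquad
\langle\ell^{-2}\rangle\le C/N .
$$

*Proof.* After $\pi$ is integrated out, $\ell$ has density proportional to $\ell^{n-1}\exp\{-(\ell^2-2\ell\rho u'a)/(2(1-\rho^2))\}$. Integration by parts gives, for $j>-n$,

$$
\langle\ell^{j+2}\rangle=\rho u'a\,\langle\ell^{j+1}\rangle+(n+j)(1-\rho^2)\langle\ell^j\rangle .
$$

Since $|a|^2\le N\le2n$, we have $\ell\rho u'a\le\ell^2/2+\rho^2n$. Thus $\langle\ell^{j+2}\rangle\le2(n+j)\langle\ell^j\rangle$ for $j\ge0$. This proves the first bound, and the exponential series gives the second. Taking $j=-2$ gives $(n-2)(1-\bar\rho^2)\langle\ell^{-2}\rangle\le1+\sqrt N\langle\ell^{-2}\rangle^{1/2}$, which implies the third. ∎

*Part (i).* Identify the range of $M$ with $\mathbb R^n$. Let $\mathsf p_\rho$ be the density of $\rho Ma+\sqrt{1-\rho^2}M\varepsilon$, and let $\mathsf p=\int_{-\bar\rho}^{\bar\rho}\mathsf p_\rho\,d\rho$. Up to a constant factor,

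$$
m(x)=\int_0^\infty\tau^{-n}\mathsf p(Mx/\tau)\frac{d\tau}\tau=r^{-n}\int_0^\infty\ell^{n-1}\mathsf p(\ell u)\,d\ell . \tag{A.1}
$$

These densities and their derivatives have Gaussian tails, which justifies the operations below. The Ornstein–Uhlenbeck forward equation reads

$$
\Delta\mathsf p_\rho(w)+w'\nabla\mathsf p_\rho(w)+n\mathsf p_\rho(w)=-\rho\,\partial_\rho\mathsf p_\rho(w).
$$

Integrating by parts in $\rho$ gives

$$
\Delta\mathsf p+w'\nabla\mathsf p+n\mathsf p=\mathsf p-\bar\rho(\mathsf p_{\bar\rho}+\mathsf p_{-\bar\rho}).
$$

By (A.1), $\Delta m(x)=r^{-n-2}\int\ell^{n+1}(\Delta\mathsf p)(\ell u)\,d\ell$. Substitute the last display and use $\int\ell^{n+2}\partial_\ell\{\mathsf p(\ell u)\}\,d\ell=-(n+2)\int\ell^{n+1}\mathsf p(\ell u)\,d\ell$. This yields

$$
r^2\frac{\Delta m(x)}{m(x)}=3\langle\ell^2\rangle-\bar\rho\sum_{\rho=\pm\bar\rho}\Pi(\rho|x)\,\langle\ell^2\mid\rho\rangle . \tag{A.2}
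$$

The right side is at most $6n$ by Lemma A.1.

*Part (ii).* Let $\Delta_S$ be the Laplacian on the sphere. In polar coordinates, $\Delta m=r^{-n-2}(\Delta_Sh+2nh)$. Hence $\Delta_Sh\le4nh$.

Let $\bar h(\varphi)$ be the average of $h$ over the points at angle $\varphi$ from $U_{\theta^\star}$. Rotations commute with $\Delta_S$, so

$$
\bar h''+(n-2)\cot\varphi\;\bar h'\le4n\bar h .
$$

On $(0,\pi/2)$, the function $f=\cos^{-5}\varphi$ satisfies $f'=5f\tan\varphi$ and $f''\ge5f$. Thus $f''+(n-2)\cot\varphi\,f'\ge5(n-1)f\ge4nf$. It follows that $\sin^{n-2}\varphi\,(\bar h'f-\bar hf')$ is nonincreasing. It vanishes at zero, so $\bar h/f$ is nonincreasing. As $h$ is even, $\bar h(\varphi)\le\bar h(0)|\cos\varphi|^{-5}$ for all $\varphi$.

Given $B$, an orthogonal map of $\mathbb R^N$ that fixes $B$ and the columns of $X$ preserves the law of $W$ and the statistics generating $\mathcal G$. By (2.3), conditionally on $\mathcal G$, the vector $U_\theta$ is therefore uniform on the points at angle $\varphi(\theta)$ from $U_{\theta^\star}$. Thus $\mathbb E[R(\theta)|\mathcal G]=\bar h(\varphi(\theta))/\bar h(0)$.

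*Part (iii).* By (A.1), $h(u)$ is the integral of $\exp\{\ell\rho u'Ma/(1-\rho^2)\}$ against a positive measure not depending on $u$. So $\log h$ extends to a convex function on $\mathbb R^n$. On the sphere its gradient is $\langle\ell\rho Ma/(1-\rho^2)\rangle$, of norm at most $CN$.

Hence $\log\bar h$ is $CN$-Lipschitz. Applying (ii) at distance at least $1/N$ from $\pi/2$, and the Lipschitz bound elsewhere, gives the first claim.

For the second, evenness lets us assume $\varphi\le\pi/2$. Convexity gives $\log R\ge\nabla\log h(U_{\theta^\star})'(U_\theta-U_{\theta^\star})$. Since $\mathbb E[U_\theta|\mathcal G]=\cos\varphi\,U_{\theta^\star}$, the conditional mean is at least $-CN(1-\cos\varphi)\ge-CN\sin^2\varphi$. ∎

### A.3 Proof of Theorem 5.1

Both $|MB(\theta)|^2/N$ and $|W(\theta)|^2/N$ are quadratic polynomials in $\theta$. We have $Y'MY/N=\Omega+O_P(N^{-1/2})$, and the projection of the errors on the columns of $X$ is $O_P(1)$. By (2.2), the coefficients of the two polynomials are within $O_P(N^{-1/2})$ of those of the two arguments of the logarithms in (2.4). These arguments are bounded away from zero. Hence

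$$
N^{-1}\log\mathcal L_0+\mathcal K\quad\text{has first and second derivatives }O_P(N^{-1/2}),\text{ uniformly on }\Theta. \tag{A.3}
$$

Also $\sin\varphi(\theta)\le|\delta||Wv|/|MB(\theta)|$ by (2.3). Using Proposition 2.1, we can choose a constant $A$ and an event in $\mathcal G$ of probability arbitrarily close to one on which, for all $\theta\in\Theta$,

$$
-A(|t|+|t|^2)\le\log\frac{\mathcal L_0(\theta)}{\mathcal L_0(\theta^\star)}\le A|t|-c|t|^2,\qquad
\sin\varphi(\theta)\le\frac{A|t|}{\sqrt N}.
$$

On this event $\mathbb E[R|\mathcal G]\le C(1+|t|)^{10}$. Indeed, Theorem 4.1(ii) applies if $A|t|\le\sqrt N/2$, and otherwise $N^5\le C|t|^{10}$ and part (iii) applies. Fubini's theorem and Markov's inequality give

$$
\int|t|^2\,\frac{\mathcal L_0(\theta)}{\mathcal L_0(\theta^\star)}R(\theta)\,dt=O_P(1).
$$

For $|t|\le1$ we have $\mathbb E[R|\mathcal G]\le C$ and $\mathbb E[\log R|\mathcal G]\ge-C$, so $\mathbb E[|\log R|\mid\mathcal G]\le C$. Jensen's inequality on the unit ball shows that the normalizing integral $\int R\,\mathcal L_0/\mathcal L_0(\theta^\star)\,dt$ is bounded away from zero in probability. This proves the first claim.

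For the second, Bayes' formula gives

$$
\frac{\Pi_0(\theta^\star|y)}{\Pi_\nu(\theta^\star|y)}\int|\cos\varphi|^5\,\Pi_\nu(d\theta|y)=\int R\,|\cos\varphi|^5\,\Pi_0(d\theta|y).
$$

The right side has mean at most one by Theorem 4.1(ii). The integral on the left tends to one by the first claim. Apply Markov's inequality. ∎

### A.4 A local expansion of the marginal density

Write $F=\log m$. From now on, $\langle\cdot\rangle$ and all derivatives are evaluated at $B$. Put $\zeta=MWv$, which is $\mathcal N(0,\sigma^2|v|^2M)$ and independent of $B$.

**Lemma A.2.** Under Assumptions 2.1 and 5.1, $|g|^2$ and $\Delta F$ are $O_P(N)$. Uniformly for $s$ in bounded sets,

$$
F\Big(B+\frac{s\zeta}{\sqrt N}\Big)-F(B)=\frac{s\,g'\zeta}{\sqrt N}+\frac{s^2\sigma^2|v|^2\Delta F}{2N}+o_P(1). \tag{A.4}
$$

*Proof.* Let $\eta=(\mathbf G,\rho,\pi,\tau)$. Let $F_\eta(x)=\sum_i\log f_{\eta,i}(x_i)$ be the log density of $B(\theta)$ given $\eta$. Then

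$$
g=\langle\nabla F_\eta\rangle,\qquad \Delta F=\langle\Delta F_\eta\rangle+\langle|\nabla F_\eta-g|^2\rangle .
$$

The posterior of $\eta$ need not concentrate. We show that $\nabla F_\eta$ and $\Delta F_\eta$ do.

*Preliminary bounds.* Let $\psi_i=(\log f_{\eta,i})'$, and let $\mathsf k_j$ be the $j$-th cumulant of $a_i$ given $\eta$ and $x_i$. Then

$$
\psi_i=\frac{X_i'\pi-x_i+\tau\rho\mathsf k_1}{\omega^2},\qquad
\psi_i'=-\frac1{\omega^2}+\frac{\tau^2\rho^2\mathsf k_2}{\omega^4},\qquad
\psi_i''=\frac{\tau^3\rho^3\mathsf k_3}{\omega^6}.
$$

The $\mathsf k_j$ are bounded, jointly continuous functions of $(x_i-X_i'\pi,\rho,\tau,G_i)$.

Also $\nabla F_\eta=\langle\mu|\eta\rangle$, where $\mu=(X\pi+\tau\rho a-B)/\omega^2$. Given $(a,\rho,\tau)$, the posterior of $X\pi$ is $\mathcal N(P(B-\tau\rho a),\omega^2P)$. Moreover $|M\mu|\le C(\ell\sqrt N+\ell^2)/r$. Lemma A.1 gives

$$
\langle|\mu|^2\rangle\le CN^2/r^2,\qquad \langle(\Delta F_\eta)^2\rangle\le CN^4/r^4 . \tag{A.5}
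$$

The variable $r^2/\sigma^2$ stochastically dominates a chi-square with $n$ degrees of freedom, so $\mathbb Er^{-4}\le C/N^2$. This proves the first assertion.

Let $\mathcal H_A=\{\eta:A^{-1}\le\tau\le A,\ |X\pi|\le A\sqrt N\}$. Lemma A.1, the law of $X\pi$ and $\mathbb E|B|^2\le CN$ give $\mathbb E\langle1\{\eta\notin\mathcal H_A\}\rangle\le C/A^2$.

*Step 1: concentration of the derivatives.* Put $E_\eta=\xi'\nabla F_\eta/\sigma-\Delta F_\eta$. For fixed $\eta\in\mathcal H_A$, split off $\sum_i\xi_i\psi_i(\mathbb EB_i)/\sigma$, which is normal with variance $O(N)$. What remains is a sum of independent terms bounded by $C(1+\xi_i^2)$, each centred by Gaussian integration by parts. Bernstein's inequality gives $\mathbb P(|E_\eta|>\epsilon N)\le4e^{-cN}$, with $c$ depending on $\epsilon$ and $A$.

Give $\mathcal H_A$ the distance

$$
|\rho-\rho'|+|\tau-\tau'|+N^{-1/2}|X(\pi-\pi')|+N^{-1}\textstyle\sum_i\mathcal W_1(G_i,G_i').
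$$

Its covering numbers at fixed radii are $e^{o(N)}$. On the event $|\xi|^2\le2N$, the function $E_\eta/N$ has a modulus of continuity independent of $N$. To see this, take two nearby values of $\eta$. By Markov's inequality, for all but a small fraction of the indices $i$, the arguments of $\mathsf k_1,\mathsf k_2$ are close and lie in a fixed compact set. On the other indices the cumulants are bounded. So they are close in mean square over $i$, and the Cauchy–Schwarz inequality applies.

A union bound now gives $\sup_{\mathcal H_A}|E_\eta|=o_P(N)$. By (A.5), $\mathbb E\langle E_\eta^2\rangle\le CN^2$. Letting $A\to\infty$ yields $\mathbb E\langle|E_\eta|\rangle=o(N)$.

Gaussian integration by parts also gives $\mathbb E\Delta F=\mathbb E[\xi'g]/\sigma$. It is legitimate because almost every coordinate line misses $\{Mx=0\}$, and the derivatives of $F$ are integrable by (A.5). Consequently

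$$
\mathbb E\langle|\nabla F_\eta-g|^2\rangle=\mathbb E\langle E_\eta\rangle=o(N). \tag{A.6}
$$

The identity

$$
\Delta F_\eta-\Delta F=\xi'(\nabla F_\eta-g)/\sigma-E_\eta+\langle E_\eta\rangle-\langle|\nabla F_\eta-g|^2\rangle
$$

then shows that $\mathbb E\langle|\Delta F_\eta-\Delta F|\rangle=o(N)$.

*Step 2: expansion given $\eta$.* Let $\mathsf r_\eta(s)$ be $F_\eta(B+s\zeta/\sqrt N)-F_\eta(B)$ minus the two main terms in (A.4). On $\mathcal H_A$, Taylor's formula bounds $\sup_s|\mathsf r_\eta(s)|$ by a constant times

$$
\frac{|(\nabla F_\eta-g)'\zeta|}{\sqrt N}
+\frac{\big|\zeta'\nabla^2F_\eta\zeta-\sigma^2|v|^2\Delta F_\eta\big|}{N}
+\frac{|\Delta F_\eta-\Delta F|}{N}
+\frac{\sum_i|\zeta_i|^3}{N^{3/2}} .
$$

Draw $\eta$ from its posterior given $B$. Then $\zeta$ is independent of $(B,\eta)$. The first and third terms vanish in probability by Step 1. The difference in the second numerator has conditional mean $O(k)$ and variance $O(N)$, because $\nabla^2F_\eta$ has bounded operator norm. The last term is $O_P(N^{-1/2})$. Hence $\sup_s|\mathsf r_\eta(s)|\to0$ in joint probability.

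*Step 3: averaging over $\eta$.* The remainder in (A.4) is $\log\langle e^{\mathsf r_\eta(s)}\rangle$. Since $X'\zeta=0$,

$$
e^{F_\eta(B+s\zeta/\sqrt N)-F_\eta(B)}\le\big\langle e^{s\mu'\zeta/\sqrt N}\,\big|\,\eta\big\rangle
\le\Big\langle\exp\Big(\frac{C|B'\zeta|}{\tau^2\sqrt N}+\frac{C|a'\zeta|}{\tau\sqrt N}\Big)\,\Big|\,\eta\Big\rangle .
$$

Restrict to the event $\{|B'\zeta|\le A\sqrt N,\ r^2\ge cN\}$, whose probability is close to one. Square the bound, apply Jensen's inequality, and average over $\eta$ and $\zeta$. By Lemma A.1 the result is at most

$$
2\langle e^{C/\tau^2}\rangle\le2(1-4C/r^2)^{-n/2}=O(1).
$$

The main terms of (A.4) are $O_P(1)$, so $\langle\sup_se^{2\mathsf r_\eta(s)}\rangle=O_P(1)$. Together with Step 2, this gives $\sup_s|\langle e^{\mathsf r_\eta(s)}\rangle-1|\xrightarrow{P}0$. ∎

### A.5 Proof of Theorem 5.2

All expansions are uniform for bounded $t$. Put $q=Q'L\bar\iota$, $\Gamma=Q'L'Q$ and $\Gamma_0=\Gamma+(\lambda/d)I$. From $\operatorname{tr}L=\operatorname{tr}L^2=0$ we get

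$$
\operatorname{tr}\Gamma_0=0,\qquad \lambda^2+2q'v+\operatorname{tr}\Gamma^2=0 . \tag{A.7}
$$

By (2.2), $W(\theta)=W-N^{-1/2}(C_t+t_1W\Gamma)$. Here $C_t-t_1Bq'$ is nonrandom, linear in $t$, and has its columns in the span of $X$. Also $|C_t|^2=O_P(N)$.

*Expansion.* Expanding $|W(\theta)|^2$ and then the logarithm gives

$$
-Nd\log\frac{|W(\theta)|}{|W|}=-\sqrt N\lambda t_1+\frac{\operatorname{tr}\{W'(C_t+t_1W\Gamma_0)\}}{\sigma^2\sqrt N}
-\frac{|C_t|^2}{2N\sigma^2}-\frac{t_1^2|\Gamma|^2}2+\frac{\lambda^2t_1^2}d+o_P(1).
$$

By (2.3) and homogeneity, $m(B(\theta))=\lambda_\delta^{-n}m(B+\delta\zeta/\lambda_\delta)$. Moreover $-n\log\lambda_\delta=\sqrt N\lambda t_1+\lambda^2t_1^2/2+o(1)$. The terms of order $\sqrt N$ cancel, and Lemma A.2 yields

$$
\log\frac{\mathcal L_\nu(\theta)}{\mathcal L_\nu(\theta^\star)}=t'Z-\frac12\Big\{\mathcal Q(t)-t_1^2\sigma^2|v|^2\frac{\Delta F}N\Big\}+o_P(1), \tag{A.8}
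$$

where

$$
t'Z=\frac{\operatorname{tr}\{W'(C_t+t_1W\Gamma_0)\}}{\sigma^2\sqrt N}-\frac{t_1g'Wv}{\sqrt N},\qquad
\mathcal Q(t)=\frac{|C_t|^2}{N\sigma^2}+t_1^2\Big(|\Gamma|^2-\lambda^2-\frac{2\lambda^2}d\Big).
$$

*Variance of the score.* Invariance and homogeneity of $m$ give $X'g=0$ and $B'g=-n$. Given $B$, the vector $Z$ is centred, and its linear and quadratic parts in $W$ are uncorrelated. Using (A.7),

$$
\begin{aligned}
\operatorname{Var}(t'Z|B)&=\frac{|C_t|^2}{N\sigma^2}+t_1^2\Big\{\frac{2n}Nq'v+\sigma^2|v|^2\frac{|g|^2}N+|\Gamma|^2+\operatorname{tr}\Gamma^2-\frac{2\lambda^2}d\Big\}\\
&=\mathcal Q(t)+t_1^2\sigma^2|v|^2|g|^2/N+o(1).
\end{aligned}
$$

For $a\equiv0$ we have $\Delta F=-n(n-2)/r^2$. Comparing (A.8) with (A.3) in this case shows that

$$
t'Jt=\mathcal Q(t)+t_1^2\sigma^2|v|^2n^2/(Nr^2)+o_P(1).
$$

For general $\nu$, we have $|g+nMB/r^2|^2=|g|^2-n^2/r^2$ and $-\Delta F=|g|^2-\Delta m/m$. Therefore $\operatorname{Var}(Z|B)=V+o_P(1)$, the expression in braces in (A.8) is $t'Ht+o_P(1)$, and $H=O_P(1)$.

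*Normality.* Given $B$, the linear part of $Z$ is normal. It depends only on the projection of $W$ on a subspace of dimension at most $p+1$. Replace that projection by an independent copy in $\operatorname{tr}(W'W\Gamma_0)$. This changes the quadratic form by $O_P(1)$, preserves its law, and makes it independent of the linear part. The ordinary central limit theorem applies to that law. Hence $V^{-1/2}Z\rightsquigarrow\mathcal N(0,I)$ conditionally on $B$.

*Conclusion.* Put $\hat\theta=\theta^\star+H^{-1}Z/\sqrt N$. Theorem 5.1 makes the posterior of $t$ tight. Expansion (A.8) and continuity of the prior then give convergence in total variation. Statements (i) and (ii) follow from $H^{-1}VH^{-1}\preceq H^{-1}\preceq J^{-1}$, since $H=J+o_P(1)$ for $a\equiv0$. Under the condition in (iii), identity (A.2) and Lemma A.1 give $\chi=o_P(1)$, so $H-V=o_P(1)$. ∎

### A.6 Proof of Theorem 5.3

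By compactness it suffices to treat sequences with $\theta^\star\to\theta_\infty$ and $G^\star\rightsquigarrow G_\infty$. Now let $\eta=(G,\rho,\pi,\tau,\sigma)$. Let $f_\eta(b,w|X_i)$ be the working density of $(B_i(\theta),W_i(\theta))$. By Assumption 5.2(iii), the limiting true density is $f_{\eta_\infty}$ for some $\eta_\infty$. Let $\mathcal H_\infty$ be the set of $\eta$ giving this same density almost everywhere.

Write $\partial_b\log f_\eta=\psi_\eta$ and $\nabla_w\log f_\eta=-\vartheta_\eta w$. The functions $f_\eta,\psi_\eta,\vartheta_\eta$ depend on $w$ only through $|w|$. Put $\varrho=1+|X_i|+|b|+|w|$. On compact sets of $\eta$, the function $\vartheta_\eta$ is positive and bounded, $|\psi_\eta|\le C\varrho$, and $\log f_\eta$ and its second derivatives in $(b,w)$ are $O(\varrho^2)$. All are jointly continuous.

The laws of $(X_i,B_i,W_i)$ converge weakly with uniformly integrable fourth moments. So averages of jointly continuous functions with envelope $C\varrho^4$ converge in probability, uniformly on compact parameter sets. We use this uniform law repeatedly.

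*Step 1: consistency.* With probability tending to one, $|B(\theta)-X\pi|^2\ge cN(1+|\pi|^2)$ and $|W(\theta)|^2\ge cN$ for all $\theta\in\Theta$ and all $\pi$. The likelihood is then at most $\mathsf q^N$, where

$$
\mathsf q=C\tau^{-1}\sigma^{-d}\exp\{-c(1+|\pi|^2)/\tau^2-c/\sigma^2\}.
$$

The function $\mathsf q$ is arbitrarily small outside large compact sets, and $\mathsf q^{k+1}$ is integrable under the prior. For any $A$, the values of $\eta$ outside a suitable compact set therefore contribute at most $e^{-AN}$ to the integrated likelihood. By the uniform law and Assumption 5.2(iv), the whole integral is at least $\exp\{N\mathbb E_\infty\log f_{\eta_\infty}-o_P(N)\}$. We may thus restrict $\eta$ to a compact set.

There, the uniform law shows that the posterior concentrates near the pairs $(\theta,\eta)$ that reproduce the limiting law of the data. For such a pair, the conditional covariance of the residual vector belongs to $\mathcal E$. It also equals $\Omega_\delta$, now with $\Omega=\mathbb E_\infty\sigma_i^2I+\operatorname{Var}_\infty(\alpha_i)\iota\iota'$. By A.1, $\delta=0$. Then $\mathbb E_\infty[W_i(\theta)|X_i]=0$ gives $\beta=\beta_\infty$. So the posterior concentrates near $\{\theta_\infty\}\times\mathcal H_\infty$.

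*Step 2: change of variables.* By (2.2), $B_i(\theta)=\lambda_\delta B_i+\delta W_i'v+X_i'A_\theta\bar\iota$. For $\theta$ near $\theta^\star$, write the original $(\pi,\tau,\sigma)$ as

$$
(A_\theta\bar\iota+\lambda_\delta\pi,\ \lambda_\delta\tau,\ \lambda_\delta^{-1/d}\sigma).
$$

This multiplies the prior by $\lambda_\delta^k$ and tends to the identity as $\theta\to\theta^\star$, so Step 1 still applies. The log likelihood of unit $i$ becomes

$$
l_i(\theta,\eta)=\log f_\eta\big(B_i+\delta W_i'v/\lambda_\delta,\ \lambda_\delta^{1/d}W_i(\theta)\,\big|\,X_i\big).
$$

With $C_{t,i}'$ the $i$-th row of $C_t$, its score at $\theta^\star$ is

$$
t'\dot l_i(\eta)=\vartheta_\eta\,W_i'(C_{t,i}+t_1\Gamma_0'W_i)-t_1\psi_\eta\,W_i'v . \tag{A.9}
$$

Let $\mathcal S$ be generated by all the $(X_i,B_i,|W_i|)$. Given $\mathcal S$, the directions of the $W_i$ are independent and uniform. Since $\operatorname{tr}\Gamma_0=0$, the scores are conditionally independent and centred, for every $\eta$.

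For $\eta\in\mathcal H_\infty$, the densities $e^{l_i(\theta,\eta)}$ form, in the limit, one smooth parametric model through the true law. Its information $\mathcal I$ is both the variance of (A.9) and minus the expected Hessian. It is continuous in $(\theta^\star,G^\star)$ by the envelope bounds.

To see that $\mathcal I$ is nonsingular, suppose (A.9) vanishes. Its even part in $W_i$ is $t_1\vartheta_\eta W_i'\Gamma_0W_i$. The quadratic form of $L$ equals $-1$ at $(1,-1,0,\dots)'$ and $-\gamma^\star$ at $(1,0,-1,0,\dots)'$. These vectors are orthogonal to $\iota$ and have equal length, so $\Gamma_0+\Gamma_0'\ne0$. Hence $t_1=0$, and Assumption 5.2(ii) gives $t=0$.

*Step 3: local expansion.* Restrict the posterior to a product $\mathcal U_N\times\mathcal V_N$ of neighbourhoods of $\theta^\star$ and $\mathcal H_\infty$. Let them shrink slowly enough to keep posterior mass $1-o_P(1)$. By the uniform law for the Hessian, uniformly on this set,

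$$
\sum_i\{l_i(\theta,\eta)-l_i(\theta^\star,\eta)\}=t'Z+t'\Xi_\eta-\tfrac12t'\mathcal It+o_P(1)|t|^2 .
$$

Here $Z=N^{-1/2}\sum_i\dot l_i(\eta_\infty)\rightsquigarrow\mathcal N(0,\mathcal I)$ by Lindeberg's theorem, and $\Xi_\eta=N^{-1/2}\sum_i\{\dot l_i(\eta)-\dot l_i(\eta_\infty)\}$.

The $i$-th summand of $\Xi_\eta$ is bounded by the $\mathcal S$-measurable quantity $C\varrho_i^2|\vartheta_\eta-\vartheta_{\eta_\infty}|+C\varrho_i|\psi_\eta-\psi_{\eta_\infty}|$. Let $\epsilon_N$ be the supremum over $\mathcal V_N$ of the mean square of these bounds. The uniform law gives $\epsilon_N=o_P(1)$. Hoeffding's lemma and Jensen's inequality give

$$
\mathbb E[(e^{t'\Xi_\eta}-1)^2\mid\mathcal S]\le e^{2\epsilon_N|t|^2}-1 .
$$

Let $\langle\cdot\rangle$ average over the posterior of $\eta\in\mathcal V_N$ given $\theta=\theta^\star$. This measure is $\mathcal S$-measurable. By Fubini's theorem, for all $A,c>0$,

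$$
\int e^{A|t|-c|t|^2}\big\langle|e^{t'\Xi_\eta}-1|\big\rangle\,dt\xrightarrow{P}0 .
$$

Thus the unnormalized posterior density of $t$ differs from $\exp(t'Z-t'\mathcal It/2)$ by $o_P(1)$ in $L^1$. This gives convergence in total variation and $\sqrt N(\hat\theta-\theta^\star)=\mathcal I^{-1}Z+o_P(1)$. The efficiency statement is the convolution theorem (van der Vaart, 1998, Chapter 8) in the submodel of Step 2. ∎

### A.7 Proof of Proposition 5.1

First let the $y_{it}$ be i.i.d. standard normal. By hypothesis, the posterior is close in total variation to the one-group posterior. The one-group model is a regular Gaussian regression with diagonal information at $(0,0,1)$. By the parametric Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1), the posterior of $\sqrt N\gamma$ is within $o_P(1)$ in total variation of $\mathcal N(A_N/d,1/d)$, where

$$
A_N=N^{-1/2}\sum_i\sum_{s=2}^Ty_{is}y_{i,s-1}.
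$$

Put $\epsilon^2=Tb^2/\sqrt N$. The log likelihood ratio of the two-group population is

$$
\sum_i\{\log\cosh(\epsilon B_i)-\epsilon^2/2\}=\frac{Tb^2}{2\sqrt N}\sum_i(B_i^2-1)-\frac{T^2b^4}4+o_P(1).
$$

The two sequences are therefore contiguous, and the posterior approximation holds under both. Since $\operatorname{Cov}(B_i^2,y_{is}y_{i,s-1})=2/T$, Le Cam's third lemma gives $A_N/d\rightsquigarrow\mathcal N(b^2,1/d)$ under the two-group sequence. The coverage formula follows. ∎
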